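# Polynomial-time self-concordant barriers for convex bodies: a randomized construction and a deterministic oracle lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a convex body with a tractable membership problem has a tractable self-concordant barrier. The question is motivated by semidefinite problems over the matrix cube. Let $K\subset\mathbb R^m$ be given by a weak membership oracle, with inscribed and circumscribed balls, and let $q\ge1$ be an integer. From a random string we construct a function which, with probability at least $1-2^{-q}$, is a barrier for $K$ with parameter $m+1/q$. Its value, gradient and Hessian at a rational point are computed exactly, in time polynomial in $m$, $q$, the input length and the logarithm of the inverse distance to the boundary. In general the string is infinite and each evaluation reads a polynomial prefix. For projections of spectrahedra of a given order, one string of polynomial length serves all instances. We then prove that, in the oracle model, the randomness cannot be removed. A deterministic algorithm that evaluates some barrier of polynomial parameter for every well-rounded body, even to inverse polynomial accuracy, needs more than $\exp(m^{1-\varepsilon})$ queries, for every fixed $\varepsilon>0$ and all large $m$.

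**Keywords.** Interior point methods, self-concordant barrier, universal barrier, oracle complexity, semidefinite optimization.

## 1. Introduction

Every convex body in $\mathbb R^m$ has a self-concordant barrier with parameter $O(m)$, the universal barrier of Nesterov and Nemirovskii [21]. Its parameter is at most $m$, see Lee and Yue [18], and no barrier for a cube does better [21]. However, this barrier is the logarithm of a volume, and computing volumes to high accuracy is #P-hard [8]. It can be estimated by sampling, at a cost polynomial in the inverse of the error. So can the entropic barrier of Bubeck and Eldan [6], and interior point methods have been built on such estimates [1, 2]. Barriers of nearly linear parameter that can be evaluated to high accuracy have been found for particular descriptions. Lee and Sidford [17] obtain $O(m\log^5n)$ for polytopes with $n$ facets. Song and Zhang [24] obtain $O(m\log^2(2mn))$ for a linear matrix inequality of order $n$.

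Our starting point is the class of problems

$$\min\{C\bullet X:\ \mathcal AX=b,\ 0\preceq X\preceq I\},\tag{1.1}$$

for which Papa Quiroz and Oliveira [22] looked for a barrier adapted to the matrix cube. Every barrier for that cube has parameter at least the order $n$ of $X$. With few equations, a theoretical gain can instead be sought in the dual problem, which has small dimension. But the dual, like the eigenvalue problems that motivate (1.1), is naturally described by a *projection* of a spectrahedron, and the results of [17, 24] do not cover projections. This leads to a general question: does every convex body that the ellipsoid method can handle have an efficiently computable barrier?

We answer it for bodies given by an oracle and by inscribed and circumscribed balls.

* With a random string the answer is yes, and the parameter is $m+1/q$ (Theorem 4.1). With high probability the string determines one function that satisfies the barrier inequalities at every interior point and is evaluated exactly in polynomial time.
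* Without randomness the answer is no (Theorem 5.1). No barrier of polynomial parameter can be evaluated, for all bodies, with $\exp(m^{1-\varepsilon})$ queries.

Thus deterministic optimization is possible in this model [11], while deterministic evaluation of a barrier is not. The dichotomy resembles the one for the volume [3, 9]. The lower bound is of a different kind, because the algorithm is free to choose which function it computes. The closest result that we know is that of Jordan *et al.* [14], who exclude deterministic smoothing of Lipschitz functions at a dimension-free cost.

Our construction glues polynomials in the manner of Whitney [26], on random partitions related to those of Lee and Naor [16]. It also uses random thresholds as in [23] and a count of sign patterns as in [7]. The lower bound uses conditioning on a noisy observation to reduce covariances, see [10].

The paper is organized as follows. Sections 1.1 and 1.2 collect known facts. Section 2 states the problem and the assumptions, and Section 3 gives examples. In Section 4 we construct the barrier. In Section 5 we prove the lower bound.

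### 1.1. Preliminaries and notation

We write $|x|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $\|A\|$, $\|A\|_F$ for the operator and Frobenius norms. The support function of $K$ is $h_K$. The $k$th derivative of $t\mapsto f(x+tv)$ at $0$ is $f^{(k)}(x)[v]$.

A *$\nu$-self-concordant barrier* for $K$ is a $C^3$ function $F$ on $\operatorname{int}K$, with positive definite Hessian, which tends to $+\infty$ at the boundary and satisfies

$$|F'''(x)[v]|\le2\|v\|_x^3,\qquad |F'(x)[v]|\le\sqrt\nu\,\|v\|_x,\qquad\text{where }\|v\|_x^2=F''(x)[v].$$

We use three standard facts [20, 21]. If $r=\|y-x\|_x<1$, then $y\in\operatorname{int}K$ and

$$(1-r)\|v\|_x\le\|v\|_y\le(1-r)^{-1}\|v\|_x.\tag{1.2}$$

If $x\pm v\in K$, then

$$\|v\|_x\le3\nu.\tag{1.3}$$

If $y\in K$ and $0\le\theta<1$, then

$$F(x+\theta(y-x))\le F(x)-\nu\ln(1-\theta).\tag{1.4}$$

For a convex body $K$ and $x\in\operatorname{int}K$, put

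$$g_x(s)=h_K(s)-x^Ts,\qquad L_x=\{s:g_x(s)\le1\},\qquad \phi(x)=\ln\operatorname{vol}L_x.$$

The function $\phi$ is the universal barrier.

**Lemma 1.1.** *The function $\phi$ is a smooth $m$-self-concordant barrier, and $|\phi^{(4)}(x)[v]|\le c\|v\|_x^4$ for an absolute constant $c$. The function $\phi(y/t)-(m+1)\ln t$ is an $(m+1)$-self-concordant barrier for the cone over $K$.*

*Proof.* The first claim is proved in [18]. Since $m!\,e^{\phi(x)}=\int e^{-g_x(s)}ds$, the derivatives $\phi^{(k)}(x)[v]$ are the cumulants of a log-concave random variable. The fourth cumulant of such a variable is at most a constant times its squared variance. Up to a constant, the last function is the logarithm of $\int_{r\ge h_K(s)}e^{-tr+y^Ts}\,dr\,ds$. It is self-concordant because $|\mathbb EX^3|\le2(\mathbb EX^2)^{3/2}$ for centered log-concave $X$ [6], and it is logarithmically homogeneous of degree $m+1$. □

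### 1.2. Basic aspects of volumes and semi-algebraic sets

**Lemma 1.2** (see [9]). *There is a randomized algorithm that, given a membership oracle for a convex body $L$ with $\mathbb B\subset L\subset12m^2\mathbb B$, runs in time polynomial in $m$ and $1/\epsilon$ and returns $\ln\operatorname{vol}L$ within $\epsilon$ with probability at least $0.9$.*

**Lemma 1.3** (see [4]). *Consider $N$ real polynomials of degree at most $D$.*

i. *If they have $k$ variables, they take at most $(2ND)^{O(k)}$ sign vectors.*

ii. *A formula in these polynomials with one block of $a$ quantified variables and with $b$ free variables is equivalent to a quantifier-free formula. The number and the degrees of its polynomials are at most $(2ND)^{O(ab)}$.*

## 2. Definition of the problem and assumptions

We want an algorithm that receives a point $x$ and returns $F(x)$, where $F$ is a barrier for $K$ that does not depend on the points at which it is evaluated.

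**Assumptions:**

(1) We are given rational $x_0,r,\rho$ with $x_0+r\mathbb B\subset K\subset\rho\mathbb B$ and $r>0$.

(2) We are given a weak membership oracle. For rational $y$ and $\tau>0$, it correctly asserts either that $y\in K+\tau\mathbb B$ or that $y+\tau\mathbb B\not\subset K$. Its answer is a function of $(y,\tau)$.

Under these assumptions weak membership, separation and optimization are polynomially equivalent [11, Chapter 4]. In particular, $h_K$ can be evaluated within $\tau$ in time polynomial in the input length and $\log(1/\tau)$. For rational $x\in\operatorname{int}K$, written in lowest terms, let $\langle x\rangle$ be its binary length and put

$$\operatorname{size}(x)=\langle x_0,r,\rho\rangle+\langle x\rangle+\log_2\bigl(2+1/\operatorname{dist}(x,\partial K)\bigr).$$

A family of convex bodies has *format $V$* if its members are fibers $\{y:(p,y)\in S\}$, $p\in\mathbb R^V$, of one set $S$ defined by a Boolean combination of sign conditions on at most $2^V$ polynomials of degree at most $2^V$. Our algorithm needs to know only $V$.

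For the lower bound we ask much less of the algorithm.

**Definition 2.1.** A *$(C,C',\varepsilon)$-evaluator* in dimension $m$ is a deterministic algorithm with the following property. For every convex body $\mathbb B\subset K\subset12\mathbb B$, given by an exact separation oracle, there is an $m^C$-self-concordant barrier $F$ for $K$ such that, for every $z\in m^{-C'}\mathbb Z^m$ with $z+m^{-C'}\mathbb B\subset K$, the algorithm returns $F(z)$ within $m^{-C'}$ after at most $\exp(m^{1-\varepsilon})$ queries.

The barrier may depend on the oracle, and the running time is not restricted.

## 3. Examples

**Example 1.** *The dual of (1.1).* With $k$ equations, the dual amounts to minimizing
$$f(y)=\operatorname{Tr}(\mathcal A^*y-C)_+-b^Ty$$
over $\mathbb R^k$. Take $K=\{(y,t):|y|\le\rho_0,\ f(y)\le t\le t_0\}$, with $\rho_0\ge1$ and $t_0$ exceeding the maximum of $f$ on the ball by $2$. Then $m=k+1$, and an eigenvalue computation gives the oracle.

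**Example 2.** *Weighted sums of eigenvalues.* The same applies to $f(y)=\sum_iw_i\lambda_i(A_0+\sum_jy_jA_j)$, where the weights and the eigenvalues are nonincreasing. This includes the sum of the largest eigenvalues.

**Example 3.** *Projections of spectrahedra.* Let $K=\{y:\exists z,\ A(y,z)\succeq0\}$, where $A$ is an affine pencil of order $n$ whose spectrahedron is given with inscribed and circumscribed balls. The ellipsoid method gives the oracle.

Each of these families is defined by a formula of polynomial size with one block of quantifiers, with the data as parameters. By Lemma 1.3 it has a format polynomial in $m$ and $n$.

**Example 4.** *Combinatorial polytopes.* A full-dimensional $0/1$ polytope has at most $2^{m^2}$ facets, so by itself it has format $m^2$. Matching polytopes and independence polytopes of loopless matroids satisfy (1) and (2) with polynomial-time oracles [11].

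## 4. A new barrier

We fix estimates of $\phi$ at all rational points, interpolate them locally by cubic polynomials, and glue the polynomials. The main difficulty is to find a partition of unity that is adapted to the local norm, has polynomial overlap, and can be computed at one point without reference to the others.

In this section $\|\cdot\|_x$ is the local norm of $\phi$. We write $a\lesssim b$ if $a\le(2mq)^Cb$ for an absolute constant $C$. The mesh is $\delta=(2mq)^{-C_0}$, where $C_0$ is a sufficiently large absolute integer. No constant hidden in $\lesssim$ depends on $C_0$.

### 4.1. Estimates of the universal barrier

**Lemma 4.1.** *For rational $x\in\operatorname{int}K$ we can compute, deterministically and in time polynomial in $m$ and $\operatorname{size}(x)$, rational $a_x$ and $M_x$ with*

$$a_x+M_x\mathbb B\subset L_x\subset a_x+4m^2M_x\mathbb B.\tag{4.1}$$

*Moreover, $|z|\le\|M_x^{-T}z\|_x\le24m^3|z|$ for all $z$.*

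*Proof.* For $k=1,2,\dots$, query the points $x\pm2^{-k}e_i$ with tolerance $2^{-k}/(2m)$, until the oracle makes the first assertion for all of them. This happens at the latest when $2^{1-k}\le\operatorname{dist}(x,\partial K)$. At that moment we know that
$$2^{-k}|s|/(2m)\le g_x(s)\le2\rho|s|.$$
So $L_x$ satisfies (1) and (2), and (4.1) follows from the weak Löwner–John theorem [11, Section 4.6].

The gauge of $(K-x)\cap(x-K)$ is $p(v)=\max_{s\in L_x}|s^Tv|$. By (1.2) and (1.3), $p(v)\le\|v\|_x\le3m\,p(v)$. By (4.1) and $0\in L_x$, we have $|M_x^Tv|\le p(v)\le8m^2|M_x^Tv|$. □

**Proposition 4.1.** *Let $\epsilon=\delta^4$. There is a deterministic algorithm that computes a rational number $\hat\phi(x)$ from $x$ and a random string. With probability at least $1-2^{-q-1}$,*

$$|\hat\phi(x)-\phi(x)|\le\epsilon\quad\text{for all rational }x\in\operatorname{int}K,\tag{4.2}$$

*in each of the following situations.*

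i. *The body and its oracle are fixed, the string is infinite, and the time is polynomial in $m,q,\operatorname{size}(x)$.*

ii. *The string has length polynomial in $m,q,V$, and the time is polynomial in $m,q,V,\operatorname{size}(x)$. Then (4.2) holds simultaneously for all bodies in a given family of format $V$ and all their oracles.*

*Proof.* Let $T$ bound the running time in Lemma 1.2 for accuracy $\epsilon/8$. All queries of that algorithm lie in a fixed set $U$ of at most $2^{T+1}$ points. Put $\tau=\epsilon2^{-T-11}/m$.

A *trial* consists of $T$ random bits and a uniform $i\in\{1,\dots,2^{T+8}\}$. It runs the volume algorithm and accepts a query $u$ if an approximation of $g_x(a_x+M_xu)$, with error less than $\tau$, is at most $1+i\tau$.

Consider a quadruple $(K,x,a,M)$ satisfying (4.1). Its *target* is $\ln\operatorname{vol}(M^{-1}L_x)$. Its *pattern* is the list of truth values of

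$$g_x(a+Mu)\le1+j\tau,\qquad u\in U,\quad 0\le j\le2^{T+8}+1.$$

Call $i$ *safe* if, for every $u$, the entries $j=i-1$ and $j=i+1$ agree. Each $u$ excludes at most two values, so $i$ is safe with probability at least $63/64$. For safe $i$ the answers depend only on the pattern. They are the exact answers for the body $M^{-1}((1+i\tau)L_x-a)$, which lies between $\mathbb B$ and $12m^2\mathbb B$.

Since $m\ln(1+i\tau)\le\epsilon/8$, with probability more than $3/4$ the trial is *successful*: $i$ is safe and the output is within $\epsilon/4$ of the target. Two quadruples with the same pattern have a common successful trial, so their targets differ by at most $\epsilon/2$. Hence a trial that is successful for one quadruple has error at most $3\epsilon/4$ for every quadruple with that pattern.

Let $\hat\phi(x)$ be the median output of an odd number $N$ of trials, plus an approximation of $\ln|\det M_x|$ within $\epsilon/4$. By Hoeffding's inequality, for a given pattern the error exceeds $\epsilon$ with probability at most $e^{-N/8}$.

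In case i, take $N>8(2\langle x\rangle+q+1)$ and sum over all $x$.

In case ii, Lemma 1.3 ii gives a quantifier-free description of the condition $h_K(s)\le\lambda$ in terms of $(p,s,\lambda)$. Substitute $s=a+Mu$ and $\lambda=1+j\tau+x^Ts$. The pattern is then determined by the signs of polynomials in $(p,x,a,M)$ whose number and degrees are at most $2^{\operatorname{poly}(m,q,V)}$. By Lemma 1.3 i there are at most $2^{\operatorname{poly}(m,q,V)}$ patterns. So a polynomial $N$ suffices for all of them. □

### 4.2. Rounding triangular matrices

Let $G$ be the group of upper triangular $m\times m$ matrices with positive diagonal. Let $R$ be the least power of $2$ with $R\ge6m^2$, and put
$$\gamma=\frac1{8R},\qquad r_0=\frac{\gamma}{48m}.$$
A *shift* is an array $\sigma=(\sigma_{ij})_{i\le j}$ with entries in $\{0,1/R,\dots,(R-1)/R\}$.

Every $B\in G$ has a unique factorization $B=DNUE$, with $D,E$ diagonal and $N,U$ unit upper triangular, such that for all $i<j$

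$$D_{ii}\in2^{\mathbb Z},\quad E_{ii}\in[1+\sigma_{ii},2+2\sigma_{ii}),\quad 2mN_{ij}\in\mathbb Z+\sigma_{ij},\quad 2mU_{ij}\in[0,1).$$

Indeed, the diagonal of $B$ determines $D$ and $E$. The equations
$$(D^{-1}BE^{-1})_{ij}=N_{ij}+U_{ij}+\sum_{i<k<j}N_{ik}U_{kj}$$
then determine $N$ and $U$ by induction on $j-i$. For rational $B$ this takes polynomial time. Since $\|U-I\|\le1/2$, the singular values of $UE$ lie in $[1/2,6]$.

Define the *rounding* $[B]_\sigma=DN$. The *margin* $\mu_\sigma(B)$ is the least distance from one of the numbers $E_{ii}$, $2mU_{ij}$ to an endpoint of its interval.

**Lemma 4.2.** *If $\mu_\sigma(B)>\gamma$, $Y\in G$ and $\|Y-I\|\le r_0$, then $[BY]_\sigma=[B]_\sigma$ and $\mu_\sigma(BY)\ge\mu_\sigma(B)-\gamma$.*

*Proof.* Let $\Lambda$ be the diagonal part of $Y$. Then $BY=DNU'E'$ with $E'=E\Lambda$ and $U'=UEY\Lambda^{-1}E^{-1}$. We have $\|E'-E\|\le4r_0$ and $\|U'-U\|\le6\|Y\Lambda^{-1}-I\|\le24r_0$. Hence each of the numbers that define the margin moves by at most $\gamma$. □

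**Proposition 4.2.** *Take $J=O(m^3\log2m)+q+1$ independent uniform shifts. With probability at least $1-2^{-q-1}$, every $B\in G$ has margin at least $3\gamma$ for one of them.*

*Proof.* First fix $B$, and reveal the entries of $\sigma$ in order of increasing $j-i$. At most three values of $\sigma_{ii}$ put $E_{ii}$ at distance less than $1/(2R)=4\gamma$ from an endpoint. At most one value of $\sigma_{ij}$ does the same to $2mU_{ij}$. So $\mu_\sigma(B)\ge4\gamma$ with probability at least $1-3m^2/R\ge1/2$.

Next we reduce $G$ to a bounded set. Multiplying $B$ on the left by a diagonal matrix of powers of $2$ changes no margin. So assume $B_{ii}\in[1,2)$, and hence $D_{ii}\in\{1/2,1\}$.

Let $Z$ be a strictly upper triangular integer matrix. Then
$$(I+2RZ)D=D(I+RZ')$$
with $Z'$ of the same kind. The entries of $RZ'N$ lie in $\mathbb Z/(2m)$, so $(I+RZ')N$ satisfies the same conditions as $N$. Thus left multiplication by $I+2RZ$ changes no margin either. Choosing the entries of each row of $Z$ from left to right, we may assume $0\le B_{ij}<4R$.

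Such matrices satisfy $\|B^{-1}\|\le(4Rm)^m$. Round the entries of $B$ down to multiples of $1/W$, where $W=\lceil m(4Rm)^m/r_0\rceil$. The result $B'$ satisfies $\|B'^{-1}B-I\|\le r_0$, and there are $2^{O(m^3\log2m)}$ possible $B'$. By the union bound, with the stated probability each $B'$ has margin at least $4\gamma$ for some shift. Lemma 4.2 concludes the proof. □

From now on we assume (4.2) and the conclusion of Proposition 4.2. We write $[B]_j$ and $\mu_j(B)$ for the $j$th shift.

### 4.3. Definition of the barrier

Let $c\in\operatorname{int}K$ be rational. A *frame at $c$* is a rational matrix $\Gamma$ with
$$(24m^3)^{-1}|z|\le\|\Gamma z\|_c\le24m^3|z|\qquad\text{for all }z.$$
Let $P_{c,\Gamma}$ be the polynomial of degree at most $3$ that agrees with $\hat\phi$ at the points $c+\delta\Gamma\alpha$, where $\alpha\in\mathbb Z_+^m$ and $\sum\alpha_i\le3$.

**Lemma 4.3.** *For $x\in c+\delta\Gamma[-\frac12,\frac12]^m$ and $0\le k\le3$,*

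$$|(P_{c,\Gamma}-\phi)^{(k)}(x)[v]|\lesssim\delta^{4-k}\|v\|_x^k.$$

*Proof.* Put $f(z)=\phi(c+\delta\Gamma z)$ on $[-3,3]^m$. By (1.2) and Lemma 1.1, its fourth derivatives are $\lesssim\delta^4$. Let $p$ be its cubic Taylor polynomial at $0$. Then $f-p$ and its first three derivatives are $\lesssim\delta^4$.

By (4.2), the polynomial $P_{c,\Gamma}(c+\delta\Gamma z)-p(z)$ has values $\lesssim\delta^4$ at the nodes. Newton's formula writes it as $\sum_\alpha d_\alpha\binom z\alpha$, with at most $(m+1)^3$ terms and with finite differences $|d_\alpha|\lesssim\delta^4$. So its derivatives on the cube are $\lesssim\delta^4$ as well. Finally, $v=\delta\Gamma w$ implies $|w|\lesssim\delta^{-1}\|v\|_x$. □

Let $B(x)\in G$ be the matrix with $B(x)^T\nabla^2\phi(x)B(x)=I$. For rational $x$, the matrix $M_x^{-T}$ is a frame at $x$. By Lemma 4.3, the Hessian of $P_{x,M_x^{-T}}$ at $x$ approximates $\nabla^2\phi(x)$ with relative error $\lesssim\delta^2$. Take its exact $LDL^T$ factorization and approximate the square roots with relative error $\delta^2$. This gives a rational $\hat B(x)\in G$ with

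$$\bigl|\,\|\hat B(x)z\|_x^2-|z|^2\bigr|\lesssim\delta^2|z|^2.\tag{4.3}$$

**Lemma 4.4.** *Suppose $\|y-x\|_x\le2m\delta$. Let $B_1$ be $B(x)$ or $\hat B(x)$, and let $B_2$ be $B(y)$ or $\hat B(y)$. Then $\|B_1^{-1}B_2-I\|\le r_0$. Moreover, $\Gamma=[B_1]_j$ satisfies $|z|/7\le\|\Gamma z\|_x\le3|z|$.*

*Proof.* Put $Y=B_1^{-1}B_2$. By (1.2) and (4.3), $\|Y^TY-I\|\le\alpha\lesssim\delta$. The diagonal entries of $Y$ are its eigenvalues, so $|Y_{ii}^2-1|\le\alpha$. Since $\|Y\|_F^2\le m(1+\alpha)$, we obtain $\|Y-I\|_F^2\le3m\alpha\le r_0^2$. The last claim follows from $\Gamma=B_1(UE)^{-1}$ and (4.3). □

A *patch* is a tuple $\pi=(j,\Gamma,\ell,c)$, with $1\le j\le J$, $0\le\ell\le m$ and $\Gamma\in G$ rational, such that

$$c\in\operatorname{int}K\cap\delta\Gamma\Bigl(\mathbb Z^m+\tfrac\ell{m+1}\mathbf 1\Bigr),\qquad[\hat B(c)]_j=\Gamma,\qquad\mu_j(\hat B(c))\ge2\gamma.\tag{4.4}$$

By Lemma 4.4, $\Gamma$ is a frame at $c$. The *box* of $\pi$ is $c+\delta\Gamma(-\frac12,\frac12)^m$.

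Let $\beta$ be the even $C^3$ function that equals $1$ for $|t|\le\frac12-\frac1{2(m+1)}$ and $0$ for $|t|\ge\frac12$. In between it is an affine reparametrization of $35u^4-84u^5+70u^6-20u^7$, $0\le u\le1$. Put

$$\chi_\pi(x)=\prod_{i=1}^m\beta\bigl((\delta^{-1}\Gamma^{-1}(x-c))_i\bigr).$$

**Lemma 4.5.** *Let $x\in\operatorname{int}K$.*

i. *If $x$ lies in the closed box of $(j,\Gamma,\ell,c)$, then $\Gamma=[B(x)]_j$. If $x$ is rational, then also $\Gamma=[\hat B(x)]_j$.*

ii. *The boxes form a locally finite family in $\operatorname{int}K$, and at most $J(m+1)$ of them contain $x$.*

iii. *Some patch has $\chi_\pi(x)=1$.*

*Proof.* In i we have $\|x-c\|_c\le2m\delta$. Apply Lemma 4.4 with $B_1=\hat B(c)$, and then Lemma 4.2.

By i, the point $x$ and the index $j$ determine $\Gamma$. Then $\ell$ determines $c$, since the open boxes of one lattice are disjoint. As $x$ ranges over a compact set, $[B(x)]_j$ takes finitely many values. This proves ii.

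For iii, choose $j$ with $\mu_j(B(x))\ge3\gamma$, and put $\Gamma=[B(x)]_j$ and $z=\delta^{-1}\Gamma^{-1}x$. For each coordinate $z_i$, there is at most one $\ell$ for which its distance to $\mathbb Z+\frac\ell{m+1}$ exceeds $\frac12-\frac1{2(m+1)}$. So some $\ell$ is excluded by no coordinate. Let $c$ be the point of the lattice in (4.4) obtained by rounding $z$. Then $\|c-x\|_x\le2m\delta$, and Lemmas 4.4 and 4.2 show that (4.4) holds. □

With $\xi=1/(100(m+1)q)$, we define

$$\psi(x)=\frac{\sum_\pi\chi_\pi(x)P_{c,\Gamma}(x)}{\sum_\pi\chi_\pi(x)},\qquad F=(1+5\xi)\,\psi.\tag{4.5}$$

This is a piecewise rational $C^3$ function on $\operatorname{int}K$.

### 4.4. Self-concordance and complexity

**Theorem 4.1.** *Suppose that (1) and (2) hold. With probability at least $1-2^{-q}$ over the random string, the following statements are true.*

i. *$F$ is an $(m+1/q)$-self-concordant barrier for $K$.*

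ii. *For some $\nu\le m+1+1/q$, the function $F(y/t)-\nu\ln t$ is a $\nu$-self-concordant barrier for the cone over $K$.*

iii. *At every rational $x\in\operatorname{int}K$, a deterministic algorithm reading the string computes $F(x)$, $\nabla F(x)$ and $\nabla^2F(x)$ exactly, in time polynomial in $m$, $q$ and $\operatorname{size}(x)$.*

*For a family of format $V$, a string of length polynomial in $m,q,V$ suffices, and the time is also polynomial in $V$. With probability at least $1-2^{-q}$, that one string gives i–iii for all bodies of the family and all their oracles.*

*Proof.* The probability bounds come from Propositions 4.1 and 4.2.

Let $w_\pi=\chi_\pi/\sum_{\pi'}\chi_{\pi'}$. For $k\le3$ we have $|\chi_\pi^{(k)}(x)[v]|\lesssim\delta^{-k}\|v\|_x^k$. By Lemma 4.5, the denominator is at least $1$ and has $\lesssim1$ nonzero terms. So $w_\pi$ satisfies the same bounds.

Now $e=\psi-\phi=\sum_\pi w_\pi(P_{c,\Gamma}-\phi)$. Leibniz's rule and Lemma 4.3 give $|e^{(k)}(x)[v]|\lesssim\delta^{4-k}\|v\|_x^k$. For $C_0$ large, therefore,

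$$|e^{(k)}(x)[v]|\le\frac{\xi}{13(m+1)^2}\|v\|_x^k,\qquad0\le k\le3.\tag{4.6}$$

In particular $F$ tends to $+\infty$ at the boundary, and

$$|\psi'[v]|\le(\sqrt m+\xi)\|v\|_x,\qquad\psi''[v]\ge(1-\xi)\|v\|_x^2,\qquad|\psi'''[v]|\le(2+\xi)\|v\|_x^3.$$

Since $(2+\xi)^2\le4(1+5\xi)(1-\xi)^3$, the function $F$ is self-concordant. Its parameter is at most
$$\frac{(1+5\xi)(\sqrt m+\xi)^2}{1-\xi}\le m(1+9\xi)\le m+1/q.$$
This proves i.

For ii, by homogeneity it suffices to consider a line $(t,y)=(1+a\theta,\ x+\theta(v+ax))$ at $\theta=0$. Along it, $y/t=x+\theta v/(1+a\theta)$. The squared local norm of its direction, for the conic barrier of Lemma 1.1, is

$$N^2=\|v\|_x^2-2a\phi'[v]+(m+1)a^2\ge(\|v\|_x-\sqrt m\,|a|)^2+a^2.$$

Hence $|a|\le N$ and $\|v\|_x\le\sqrt{m+1}\,N$. The second and third derivatives of $e(y/t)$ are
$$e''[v]-2ae'[v]\qquad\text{and}\qquad e'''[v]-6ae''[v]+6a^2e'[v].$$
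By (4.6) they are bounded by $\xi N^2$ and $\xi N^3$. The previous calculation now gives self-concordance with $\nu=(1+5\xi)(m+1)$. Logarithmic homogeneity gives the parameter.

For iii, compute $\hat B(x)$. For each $j$ and $\ell$, compute $\Gamma=[\hat B(x)]_j$ and the point $c$ of the lattice in (4.4) whose box contains $x$, if there is one. Test (4.4). By Lemma 4.5 this finds every patch whose box contains $x$. For the other patches, $\chi_\pi$ and its derivatives vanish at $x$.

We need $\hat\phi$ at polynomially many points, all of polynomial length and within local distance $1/2$ of $x$. By (1.2) and convexity, their distance to $\partial K$ is at least half that of $x$. So all these evaluations take polynomial time. Then (4.5) and its derivatives are computed in rational arithmetic. □

**Corollary 4.1.** *For each $m,n,q$ there is a string of length polynomial in $m,n,q$ with the following property. Given this string, a deterministic algorithm evaluates an $(m+1/q)$-self-concordant barrier for every instance of Examples 1–3, in the time stated in Theorem 4.1.*

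*Proof.* These families have polynomial format and polynomial-time oracles. □

For the dual of (1.1) with $k$ equations, the parameter is thus $k+1+1/q$, whatever the order of the matrices.

**Corollary 4.2.** *Suppose that some language decidable in time $2^{O(N)}$ requires circuits of size $2^{\Omega(N)}$ for all large $N$. Then, for every class of bodies satisfying (1) whose weak membership problem is solvable in polynomial time, Theorem 4.1 i–iii holds with no random string.*

*Proof.* By [13], we can list in time polynomial in $s$ a set of strings that fools all circuits of size $s$ within $1/10$. For each matrix $B'$ in the proof of Proposition 4.2, the test $\mu_\sigma(B')\ge4\gamma$ is a circuit of size polynomial in $m$. So the shifts can be taken from such a list. For each $x$, the test that a trial is accurate is a circuit of polynomial size, with approximations of the target built in. So the median can be taken over such a list. □

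## 5. Deterministic algorithms

We now show that evaluators do not exist. We first turn an evaluator into a smoothing procedure with small certificates. We then deform the input of that procedure by a constant amount while its output hardly moves.

The notation of Section 4 is not used here. We put $m=d+1$, and $o(1)$ refers to $d\to\infty$. The letter $c$ denotes absolute constants.

### 5.1. From barriers to smoothing

Let $\mathcal U$ be the set of functions $u:\mathbb R^d\to[-1,1]$ with a $1$-Lipschitz gradient.

**Lemma 5.1.** *Fix $C,C''\ge1$ and $0<\varepsilon<1$, and put $L=16m^C\sqrt d$. For a suitable integer $C'$ and large $d$, a $(C,C',\varepsilon)$-evaluator yields functions $\Psi_u$ and sets $Q(u,y)\subset7\mathbb B$, for $u\in\mathcal U$ and $|y|\le3$, with the following properties.*

i. *Uniformly in $u$ and $|y|\le3$, we have $\Psi_u(y)=\min_x\{u(x)+|x-y|^2\}+o(1)$.*

ii. *The set $Q(u,y)$ has at most $\exp(\frac32d^{1-\varepsilon})$ points. It depends on $y$ only through the rounding of $y$ to a grid.*

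iii. *If $w\in\mathcal U$ coincides with $u$ near $Q(u,y)$ and $|y'-y|\le1$, then*

$$|\Psi_w(y')-\Psi_u(y')|\le\min\{2|y'-y|^2,\ L|y'-y|^3\}+d^{-C''}.$$

*Proof.* Let
$$K_u=\{z=(x,t):\tfrac12|x|^2+u(x)\le t\le20\},\qquad z_0=(0,10).$$
Then $\mathbb B\subset K_u-z_0\subset12\mathbb B$. The oracle separates points with $t>20$ or $|x|>7$ by a rule independent of $u$. It separates the other infeasible points by the tangent plane at $x$. So each answer depends on $u$ only near one point of $7\mathbb B$.

Let $F_u$ be the barrier of the evaluator, and put $\nu=m^C$ and $\mu=1/(d\nu^2)$. Define

$$\Psi_u(y)=\min_zH_u(z),\qquad H_u(z)=t+\tfrac12|x|^2-2x^Ty+|y|^2+\mu\bigl(F_u(z)-F_u(z_0)\bigr).$$

Without the last term, and for $|y|\le3$, the minimum over $K_u$ is the one in i. By (1.3), $|\nabla F_u(z_0)|\le3\nu^2$. So the last term is at least $-c/d$. Moving the unpenalized minimizer a fraction $1/d$ of the way to $z_0$, and using (1.4), gives the matching upper bound. This proves i.

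Let $G=t+\frac12|x|^2+\mu F_u$, with conjugate $G^*$. Up to a constant, $\Psi_u(y)=|y|^2-G^*(2y,0)$. The Hessian of $G$ dominates $\operatorname{diag}(I,0)$, so the $x$-block of the Hessian of $G^*$ is at most $I$. The function $G/\mu$ is self-concordant, hence so is its conjugate. Therefore

$$|\Psi_u''[v]|\le2|v|^2,\qquad|\Psi_u'''[v]|\le16\mu^{-1/2}|v|^3=L|v|^3.\tag{5.1}$$

We next certify one value $\Psi_u(y)$, for $|y|\le4$. Here "poly" denotes a power of $m$ that depends only on $C$.

At the minimizer $z$ of $H_u$ we have $|\nabla F_u(z)|\le c/\mu$. If $z\ne z_0$, parametrize by $\theta\in[0,1]$ the segment from $z_0$ through $z$ to the boundary. By (1.2), the second derivative of $F_u$ along it is at least $(1-\theta)^{-2}$. Integration shows that $1-\theta\ge c\mu$ at $z$. So $z$ is at distance at least $c\mu$ from the boundary. By (1.3), $\|\nabla^2H_u\|\le\mathrm{poly}$ within half that distance of $z$.

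Let $\eta$ be a sufficiently high power of $1/m$. Choose $C'$ with $m^{-C'}\le\eta^2$, and a grid point $z'$ within $\eta$ of $z$. Run the evaluator at $z_0$, $z'$ and $z'\pm\eta e_i$. Also query the vertices of a cross-polytope in $K_u$ centered at $z'$ with radius $1/\mathrm{poly}$.

Suppose that $w$ gives the same answers to all these queries. The cross-polytope lies in $K_w$, so the evaluator is accurate for $K_w$ at the same points. Hence the values of $H_w$ at $z'$ and $z'\pm\eta e_i$ are all within $\mathrm{poly}\cdot\eta^2$ of $\Psi_u(y)$. By convexity, $|\nabla H_w(z')|\le\mathrm{poly}\cdot\eta$. Since $K_w$ is bounded, $|\Psi_w(y)-\Psi_u(y)|\le\mathrm{poly}\cdot\eta$.

Finally, round $y$ to a point $\bar y$ with $|\bar y-y|\le\zeta$, where $\zeta$ is another power of $1/m$. Certify the values of $\Psi_u$ within $\zeta^3$ at the points $\bar y+\zeta\alpha$, where $\alpha\in\mathbb Z_+^d$ and $\sum\alpha_i\le2$. Let $Q(u,y)$ consist of the points at which $u$ is consulted in these certificates. By (5.1) and finite differences, the value, gradient and Hessian of $\Psi_w-\Psi_u$ at $y$ are at most $\mathrm{poly}\cdot\zeta$. Taylor's formula and (5.1) give iii when $\zeta$ is small enough. □

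We will use cutoff functions whose bounds do not depend on the dimension.

**Lemma 5.2.** *For $S\subset\mathbb R^d$ and $r>0$ there is a function $\chi_{S,r}:\mathbb R^d\to[0,1]$ that vanishes where $\operatorname{dist}(\cdot,S)\le r$ and equals $1$ where $\operatorname{dist}(\cdot,S)\ge3r$. Its gradient is bounded by $c/r$ and is $c/r^2$-Lipschitz.*

*Proof.* By [15], the function $\min\{\operatorname{dist}(\cdot,S),3r\}$ is within $r/2$ of a $1$-Lipschitz function whose gradient is $c/r$-Lipschitz. Compose that function with a smooth step from $3r/2$ to $5r/2$. □

### 5.2. A covering lemma

Let $\mathcal B$ be a standard Brownian motion in $\mathbb R^d$. Put $Y=\mathcal B_1$ and $Y^t=\mathcal B_{1-t}$, so that $Y^t$ predicts $Y$ with variance $t$. A *list at level $t$* is a random finite subset of $\mathbb R^d$ determined by $(Y^{t'})_{t'\ge t}$.

The next proposition says the following. Suppose that a point moves with $Y$ at bounded speed, and can be predicted from a list at a fine level. Then it lies near a fixed list that is not much longer.

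**Proposition 5.1.** *There is an absolute constant $c_0$ with the following property. Fix $M\ge1$, $0<\rho\le1$ and $b_0>0$, and let $d$ be large. Suppose that*

$$1/d\le\tau'\le\tau\le1/\ln d,\qquad\ln^2d\le l\le s\tau'.$$

*Let $S$ be a list at level $\tau$ with at most $e^s$ points. Then there is a nonrandom set $S'$ of at most $\exp(2s\ln^2d)$ points, depending only on the law of $S$, such that*

$$\Pr\bigl[\operatorname{dist}(p,S)\le\rho\sqrt\tau,\ \ \operatorname{dist}(p,A)\le M\sqrt{\tau'},\ \ \operatorname{dist}(p,S')>c_0\rho\bigr]\le2e^{-l}\tag{5.2}$$

*for every measurable $p=p(Y)$ and every list $A$ at level $\tau'$ with at most $e^l$ points. Here $p$, $S$ and $A$ are assumed to lie in $d^{b_0}\mathbb B$.*

*Proof.* Let $c_1$ be a large absolute constant and put $c_0=4c_1$. Call a rational point $z$ *popular* if
$$\Pr[\operatorname{dist}(z,S)\le c_1\rho]\ge\exp(-s\ln^2d).$$
Let $S'$ be a maximal $3c_1\rho$-separated set of popular points, chosen greedily along an enumeration. Each point of $S$ is within $c_1\rho$ of at most one point of $S'$. This gives the bound on $|S'|$.

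Put $\alpha=e^{-l}$ and suppose that (5.2) fails. Let $\Omega$ be the set of $y$ for which the event in (5.2) has conditional probability at least $\alpha$ given $Y=y$. Then $\Pr[Y\in\Omega]\ge\alpha$, and $\operatorname{dist}(p(y),S')>c_0\rho$ on $\Omega$. We will find a popular point near $p(\Omega)$.

*Step 1: making the predictions reliable.* Fix $y\in\Omega$. Given $Y=y$, the vectors $Y^{\tau/2}$ and $Y^\tau$ are jointly Gaussian with correlation at most $1/\sqrt2$. Reverse hypercontractivity [5] gives
$$\mathbb E[f(Y^{\tau/2})g(Y^\tau)]\ge(\mathbb Ef\;\mathbb Eg)^4$$
for functions with values in $[0,1]$.

Take for $g$ the conditional probability, given $Y^\tau$ and $Y=y$, that $\operatorname{dist}(p(y),S)\le\rho\sqrt\tau$. Take for $f$ the indicator of $\mathbb E[g\mid Y^{\tau/2}]<\alpha^7$. We obtain $\alpha^7\mathbb Ef\ge\alpha^4(\mathbb Ef)^4$, so $\mathbb Ef\le\alpha$.

Given $Y^{\tau/2}$, resample the earlier path $\lceil\alpha^{-8}\rceil$ times. By the Markov property, this does not require knowledge of $Y$. Let $S^*$ be the union of the resulting copies of $S$ and the origin. For every $y\in\Omega$, the set $S^*$ has a point within $\rho\sqrt\tau$ of $p(y)$ with probability at least $1-2\alpha$. Construct $A^*$ from $A$ and $Y^{\tau'/2}$ in the same way.

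In Steps 2–4 we condition on $Y\in\Omega$. Put $t_1=\tau/2$ and $t_2=\tau'/2$. Since $\alpha$ is smaller than every power of $1/d$,

$$\mathbb E\operatorname{dist}(p,S^*)^2\le c\rho^2t_1,\quad\ln|S^*|\le cs,\qquad\mathbb E\operatorname{dist}(p,A^*)^2\le cM^2t_2,\quad\ln|A^*|\le cl.\tag{5.3}$$

*Step 2: a noisy observation of $p$.* Let $W_b=bp+Z_b$, where $Z$ is an independent Brownian motion and $b\ge s$. Conditionally on $(W_b,Y^t)$, let $\bar p_t$ and $C_t$ be the mean and the covariance of $p$, and put

$$J_t=\frac{\operatorname{Cov}(p,Y)}t,\qquad\Delta_t=\frac{\mathbb E[Y-Y^t\mid W_b,Y^t]}t,\qquad\Theta_t=\frac{\operatorname{Cov}(Y)}t-I.$$

Let $V(t)=\mathbb E\operatorname{Tr}C_t$. Let $D(t)$ be the expected relative entropy of the conditional law of $Y$ with respect to $N(Y^t,tI)$. Writing $\mathcal I$ for mutual information, we have the standard identities

$$\partial_b\,\mathcal I(W_b;Y\mid Y^t)=\tfrac12V,\qquad\partial_bV=-\mathbb E\|C_t\|_F^2,\qquad\partial_tV=\mathbb E\|J_t\|_F^2,\tag{5.4}$$

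$$D(t)=\tfrac12\int_0^t\mathbb E|\Delta_r|^2dr,\qquad\partial_t\,\mathbb E|\Delta_t|^2=-t^{-2}\,\mathbb E\|\Theta_t\|_F^2.\tag{5.5}$$

The first is the I-MMSE formula [12]. The next two hold because the posterior mean in a Gaussian channel is a martingale whose diffusion coefficient is the posterior covariance with the signal [10]. Here $Y^t/t$ observes $Y$ with signal-to-noise ratio $(1-t)/t$. In (5.5), $\Delta_t$ is the Föllmer drift of the law of $Y$ given $W_b$ [19], a martingale with diffusion coefficient $\Theta_t/t$.

By the chain rule, $0\le D(t)-\mathcal I(W_b;Y\mid Y^t)\le l$. Revealing the point of $A^*$ nearest to $p$, and using (5.3), we get

$$\mathcal I(W_b;Y\mid Y^{t_2})\le\ln|A^*|+\tfrac b2\,\mathbb E\operatorname{dist}(p,A^*)^2\le cl+cbM^2t_2.$$

Since $l\le s\tau'$, it follows that $D(t_2)\le cbM^2t_2$. By (5.5), $D$ is concave and $\mathbb E|\Delta_t|^2\le2D(t)/t$. By (5.4), $V\le2D/b$. Hence, for $t_2\le t\le1$,

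$$D(t)\le cbM^2t,\qquad V(t)\le cM^2t,\qquad\mathbb E|\Delta_t|^2\le cbM^2.\tag{5.6}$$

Put $\beta=(\ln\ln d)^{-1/5}$. Integrating the second identity in (5.4), we find $b\in[s,s\ln d]$ with

$$\int_0^1\mathbb E\|C_t\|_F^2\,dt\le cM^2\beta^5/b.\tag{5.7}$$

Fix this $b$. For $t\ge\beta$, write $J_t=O_t+O_t'$, where $O_t$ keeps the singular values that are at most $\Lambda=\beta/\sqrt b$.

*Step 3: the small singular values.* Put $\omega=\mathbb E\|O_t\|_F^2$ and $\xi=(Y-Y^{t_1})/\sqrt{t_1}$. Given $Y$ and $Y^t$, the mean of $Y-Y^{t_1}$ is $(t_1/t)(Y-Y^t)$. Therefore

$$\omega=t^{-1}\,\mathbb E\langle p-\bar p_t,O_t(Y-Y^t)\rangle=t_1^{-1/2}\,\mathbb E\langle p-\bar p_t,O_t\xi\rangle.$$

Let $p^*$ be the point of $S^*$ nearest to $p$, and split
$$p-\bar p_t=(p-p^*)+(p^*-\bar p_{t_1})+(\bar p_{t_1}-\bar p_t).$$
Let $\mathcal G$ be generated by $W_b$, $Y^t$, $Y^{t_1}$ and $S^*$. Given $\mathcal G$, the expected relative entropy of $\xi$ with respect to $N(0,I)$ is $D(t_1)$. Given also $p^*$, it is at most $D(t_1)+cs$. Talagrand's inequality [25], which bounds the squared quadratic transport distance by twice this entropy, yields

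$$\mathbb E|O_t\xi|^2\le2\omega+4\Lambda^2D(t_1),\qquad\mathbb E\bigl|\mathbb E[\xi\mid\mathcal G,p^*]\bigr|^2\le2D(t_1)+cs.$$

Also $\mathbb E[\xi\mid\mathcal G]=\sqrt{t_1}\,\Delta_{t_1}$. Apply these three facts to the three terms in turn, using Cauchy–Schwarz, (5.3) and (5.6). The terms contribute at most

$$c\rho\bigl(\sqrt\omega+\Lambda M\sqrt b\bigr),\qquad cM^2\Lambda\sqrt b,\qquad cM^2\Lambda\sqrt b.$$

Consequently

$$\mathbb E\|O_t\|_F^2\le c\rho^2+cM^2\beta.\tag{5.8}$$

*Step 4: the large singular values.* Let $\sigma>\Lambda$ be a singular value of $J_t$, with left and right singular vectors $e$ and $f$. Put $a=e^TC_te/t$ and $\theta=f^T\Theta_tf$. By Cauchy–Schwarz, $\sigma^2\le a(1+\theta)$. If $\theta>1$, then $\sigma^2\le2a\theta$. Otherwise $\sigma^2\le2a$, and so $\sigma^2\le4a^2/\Lambda^2$. Summing over $\sigma$ gives

$$\|O_t'\|_F^2\le\frac2t\|C_t\|_F\|\Theta_t\|_F+\frac4{t^2\Lambda^2}\|C_t\|_F^2.$$

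By (5.5) and (5.6), $\int_\beta^1\mathbb E\|\Theta_t\|_F^2dt\le cbM^2$. With (5.7), we obtain $\int_\beta^1\mathbb E\|O_t'\|_F^2dt\le cM^2\beta$. Now (5.4), (5.6) and (5.8) give, for large $d$,

$$V(1)=V(\beta)+\int_\beta^1\mathbb E\|J_t\|_F^2\,dt\le c\rho^2+cM^2\beta\le2c\rho^2.$$

*Step 5: a popular point.* By Markov's inequality, $|p-\bar p_1|\le c\rho$ with probability at least $1/2$. Here $\bar p_1$ is a function of $W_b$, and $\mathcal I(W_b;Y)\le D(1)\le cM^2s\ln d$. By the data processing inequality, the same event has probability at least $e^{-2D(1)-2}$ when $Y$ and $W_b$ are made independent. So there is a rational $z$ with
$$\Pr\bigl[\,|p-z|\le2c\rho\mid Y\in\Omega\,\bigr]\ge e^{-2D(1)-2}.$$

Return to the unconditioned measure. For $c_1$ large, the definition of $\Omega$ gives

$$\Pr[\operatorname{dist}(z,S)\le c_1\rho]\ge\alpha^2e^{-2D(1)-2}\ge\exp(-s\ln^2d).$$

Thus $z$ is popular, and $\operatorname{dist}(z,S')\le3c_1\rho$. Some $y\in\Omega$ has $|p(y)-z|\le c_1\rho$, so $\operatorname{dist}(p(y),S')\le c_0\rho$. This is a contradiction. □

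### 5.3. The lower bound

**Theorem 5.1.** *For every $C\ge1$ and $0<\varepsilon<1$ there is an integer $C'$ such that, for all large $m$, no $(C,C',\varepsilon)$-evaluator exists in dimension $m$.*

*Proof.* Put $k=\lceil d^{\varepsilon/4}\rceil$. Fix an integer $n$ with $k^n\ge dL$ for large $d$, and an integer $c_2>\max\{1,4c_0\}$. Let $\kappa>0$ be a small constant depending only on $n$, and put $M=16\sqrt{n/\kappa}$. For $0\le j\le n$, define

$$\delta_j=k^{-j},\qquad r_j=\frac{\delta_j}{100\,c_2^{\,j}},\qquad\delta_j'=\frac{4r_j}M,\qquad N_j=\Bigl(\frac{r_j}{r_n}\Bigr)^2.$$

The $N_j$ are integers, each divides the previous one, and $N_0$ is polynomial in $d$. Choose $C''$ with $N_0d^{-C''}=o(1)$, and take $C'$ from Lemma 5.1. Suppose that an evaluator exists. Put $Q(u,y)=\emptyset$ for $|y|>3$.

Let $y(\delta)=\mathcal B_{1-\delta^2}/\sqrt d$ and $y=y(0)$. Let $\mathcal F_j$ be generated by $\mathcal B$ up to time $1-\delta_j^2$. With probability $1-o(1)$, we have $|y|\le2$ and $|y-y(\delta)|\le2\delta$ for all $\delta\in\{\delta_j,\delta_j'\}$.

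*The deformation.* We maintain random functions $u^0,\dots,u^n$, initially zero, such that $u^j$ is $\mathcal F_j$-measurable. For $t=1,\dots,N_0$ we perform two operations.

(a) *Descent.* Put $S^n=Q(u^n,y(\delta_n))$. For $j=n,\dots,1$, obtain $S^{j-1}$ from $S^j$ by Proposition 5.1, conditionally on $\mathcal F_{j-1}$. We rescale the remaining Brownian path to unit time, measure distances in units of $\delta_{j-1}$, and use

$$\tau=k^{-2},\quad\tau'=(\delta_j'/\delta_{j-1})^2,\quad\rho=4r_j/\delta_j,\quad l=3d^{1-\varepsilon},\quad s=s_j=d^{1-\varepsilon/4}(2\ln^2d)^{n-j}.$$

The hypotheses hold for large $d$. The set $S^j$ is $\mathcal F_j$-measurable and has at most $e^{s_j}$ points. With $\chi^j=\chi_{S^j,r_j}$, subtract $\kappa r_n^2\,\chi^0\chi^1\cdots\chi^j$ from $u^j$, for every $j$.

(b) *Resets.* For $j=n,\dots,1$, if $N_j$ divides $t$, replace $u^j,\dots,u^n$ by $u^{j-1}$. Just before this replacement, $u^j,\dots,u^n$ are equal.

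All lists and functions take countably many values, and the greedy choice in Proposition 5.1 is measurable. At every moment,

$$u^j-u^{j-1}=\kappa r_n^2\sum\chi^0\cdots\chi^{j-1}(1-\chi^j),\tag{5.37}$$

where the sum runs over the at most $N_j$ descents since the last reset of level $j$. By Lemma 5.2, this difference is bounded by $\kappa r_j^2$ and has a $c\kappa$-Lipschitz gradient. The same holds after multiplication by one more cutoff of radius $r_j$, and it holds for $u^0$ with $j=0$. For $\kappa$ small, every function used below therefore belongs to $\mathcal U$.

We now follow the number $\Psi_{u^n}(y)$.

*The cost of a descent.* A descent does not change $u^n$ near $Q(u^n,y(\delta_n))$. By Lemma 5.1 iii, it changes $\Psi_{u^n}(y)$ by at most $8L\delta_n^3+d^{-C''}$. The total over all descents is $O(L\delta_n)+o(1)=o(1)$.

*The cost of a reset of level $j$.* Put

$$A=Q(u^j,y(\delta_j')),\qquad P=Q(u^{j-1},y),\qquad w=u^{j-1}+(1-\chi_{A,r_j})(u^j-u^{j-1}).$$

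The function $w$ coincides with $u^j$ near $A$. We claim that, with high probability, it coincides with $u^{j-1}$ near $P$.

Given $\mathcal F_{j-1}$, enumerate $P$ by at most $e^{l/2}$ functions $p$ of $y$. The set $A$ is a list at level $\tau'$. For each such $p$ and each descent in (5.37), Proposition 5.1 shows that one of the following holds, except with probability $2e^{-l}$:

$$\operatorname{dist}(p,A)>4r_j,\qquad\operatorname{dist}(p,S^j)>4r_j,\qquad\operatorname{dist}(p,S^{j-1})\le4c_0kr_j<r_{j-1}.$$

In these three cases the factor $1-\chi_{A,r_j}$, $1-\chi^j$ or $\chi^{j-1}$, respectively, vanishes near $p$. So the corresponding term of $w-u^{j-1}$ vanishes near $p$. There are polynomially many descents and resets. By the union bound, the claim holds for all resets with probability $1-o(1)$.

Apply Lemma 5.1 iii to the pairs $(u^j,w)$ and $(u^{j-1},w)$. This gives

$$|\Psi_{u^j}(y)-\Psi_{u^{j-1}}(y)|\le2(2\delta_j')^2+2d^{-C''}=\frac{128\,r_j^2}{M^2}+2d^{-C''}.$$

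Level $j$ is reset $(r_0/r_j)^2$ times. So all resets together cost at most $128nr_0^2/M^2+o(1)=\kappa r_0^2/2+o(1)$.

*The contradiction.* At the end $u^n=u^0$. Initially $\Psi_0(y)=o(1)$, by Lemma 5.1 i. Hence, with probability $1-o(1)$,

$$\Psi_{u^0}(y)\ge-\kappa r_0^2/2-o(1).$$

On the other hand, the sets $S^0$ are nonrandom and have $e^{o(d)}$ points in total. A ball of radius $3r_0=0.03$ contains $y$ with probability at most $e^{-d}$. So, with probability $1-o(1)$, every $\chi^0$ equals $1$ at $y$, and $u^0(y)=-\kappa r_0^2$. Lemma 5.1 i then gives

$$\Psi_{u^0}(y)\le-\kappa r_0^2+o(1).$$

Since $\kappa r_0^2$ is a positive constant, the two bounds are incompatible for large $d$. □

**Remark 5.1.** By Theorem 5.1, in high dimension no single string makes the construction of Section 4 correct for all bodies. Some restriction, such as the bound on the format, is therefore needed for the simultaneous statement in Theorem 4.1.

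## 6. Concluding remarks

For convex bodies given by an oracle and by inscribed and circumscribed balls, a random string yields an exactly computable barrier whose parameter is within $1/q$ of the best general bound. Without randomness, even a polynomial parameter needs more than $\exp(m^{1-\varepsilon})$ queries. For the duals of problems over the matrix cube, we obtain a polynomial-time barrier whose parameter depends only on the number of equations.

The construction calls the ellipsoid method and a volume algorithm, so its running time is a polynomial of high degree. It does not give a faster solver, and where the barriers of [17, 24] apply they are much cheaper. The lower bound concerns the oracle model and a barrier that is fixed before its evaluations. It does not apply to explicitly described sets. For projections of spectrahedra we remove the random string only under the hypothesis of Corollary 4.2. We do not know how to remove it unconditionally, or whether the parameter $m$ can be attained exactly.
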